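# Preceding versus Subsequence Average Dwell Time: Worst-Case Ratios of the Stability Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note compares the two sequence-based average dwell time conditions for switched systems, which average the time spent before a given switch (SBAPDT) or after it (SBASDT). Suppose that all transitions are allowed and no minimum dwell time is imposed. Each condition then has an exact threshold: the infimum of the average dwell times, common to all transitions, that give uniform asymptotic stability for each chatter bound. For continuous-time systems with $s$ locally Lipschitz modes, the two thresholds and the mode-dependent one are shown to lie within a factor of 2 of each other. If the averages are conditioned on the $k$ next or the $k$ previous modes, the ratio is $O(\min\{s,\sqrt k\})$. For $s\ge3$, the factor 2 and this order are both sharp, even among positive linear systems, provided the dimension is unrestricted. In discrete time the ratio is unbounded already for $k=1$. A numerical example illustrates the factor 2.

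## I. INTRODUCTION

A switched system is a finite family of subsystems, or modes, together with a signal that selects the active one. Fast switching can destabilize stable modes, so stability criteria usually limit the switching rate. In 1996, [1] used a lower bound on the time between switches. In 1999, [2] required this bound only on average. The mode-dependent average dwell time (MDADT) of [3] gave each mode its own average.

In 2018, Zheng, Zhang, Zhang and Su [4] took the order of the modes into account in two ways. For each transition from $q$ to $p$, their sequence-based average subsequence dwell time (SBASDT) averages the time spent in $p$ after the switch. Their sequence-based average preceding dwell time (SBAPDT) averages the time spent in $q$ before it. Transition-dependent conditions also appear in [5], [6], and they have been extended to asynchronous switching in [7], [8].

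These results are sufficient conditions. In [4], Lyapunov functions with decay rates $\lambda_p$ and jump factors $\mu_{p|q}$ give the bounds $\ln\mu_{p|q}/\lambda_p$ and $\ln\mu_{p|q}/\lambda_q$. Comparing these estimates does not reveal which dwell times the system actually needs. The closest exact results known to us are in [9], which proves a converse Lyapunov theorem for ordinary average dwell time and separates it from minimum dwell time by an example. Past and future modes are used in [10], [11] to index controllers and Lyapunov functions, but for a fixed class of signals. None of these works bounds the ratio of the exact SBAPDT and SBASDT thresholds.

This note asks: *how much can it matter whether a system waits before a switch or after it?* We use one common value for all the averages, allow every transition, and impose no minimum dwell time. The contributions are as follows.

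1) For continuous-time systems with locally Lipschitz modes, the exact SBAPDT, SBASDT and MDADT thresholds are within a factor of 2. This factor is optimal for three or more modes.

2) With $s\ge3$ modes and averages conditioned on $k$ neighbouring modes, the worst-case ratio between looking ahead and looking back has exact order $\min\{s,\sqrt k\}$. So does the largest possible gain over MDADT. The lower bounds in 1) and 2) use positive linear systems of large dimension.

3) In discrete time the ratio is unbounded, even for $s=3$ and $k=1$.

The upper bounds rest on the fact that a visit of vanishing duration leaves the trajectory unchanged, but changes the average to which its neighbours contribute. Such visits are scheduled with the help of a theorem on energy games [12], [13]. We also borrow systematic sampling [14], the phase decomposition used in the analysis of paging [15], and the classical Erlang approximation of a clock.

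Section II gives the definitions and two lemmas. Section III proves the results, and Section IV gives an example.

*Notation:* The set of modes is $\mathcal S=\{1,\dots,s\}$, with $s\ge2$. A switching signal $\sigma:[0,\infty)\to\mathcal S$ is right-continuous and has finitely many switches in each bounded interval. Its $i$th *visit* is $[t_i,t_{i+1})$, with mode $p_i$ and duration $d_i$, where $t_0=0$. A final visit has infinite duration. A word or sequence is *proper* if adjacent letters differ. A matrix is Metzler if its off-diagonal entries are nonnegative. The class $\mathcal{KL}$ has its usual meaning.

## II. PRELIMINARIES

Consider the system
$$\dot x(t)=f_{\sigma(t)}(x(t)),\tag{1}$$
where each $f_p$ is a locally Lipschitz vector field on the same Euclidean space and $f_p(0)=0$.

**Definition 1.** For integers $a,b\ge0$, the *$(a,b)$-context* of visit $i$ is the word $w_i=p_{i-a}\cdots p_i\cdots p_{i+b}$, when all these visits exist. For $\tau>0$ and an integer chatter bound $N_0\ge1$, the class $\Sigma_{a,b}(\tau,N_0)$ consists of the signals satisfying
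$$\sum_{i\in I:\ w_i=w}\Big(1-\frac{d_i}{\tau}\Big)\le N_0\tag{2}$$
for every word $w$ and every finite interval $I$ of indices.

**Remark 1.** The cases $(0,0)$, $(1,0)$ and $(0,1)$ are MDADT, SBASDT and SBAPDT, with all averages equal to $\tau$. The definitions in [3], [4] use time intervals instead of index intervals. This changes the chatter bound by at most one.

**Definition 2.** A number $\tau>0$ is *$(a,b)$-stabilizing* if for every $N_0$ there is $\beta\in\mathcal{KL}$ such that
$$\|x(t)\|\le\beta(\|x(0)\|,t),\qquad t\ge0,\tag{3}$$
for all $x(0)$ and all $\sigma\in\Sigma_{a,b}(\tau,N_0)$. The *threshold* $\tau^*_{a,b}\in[0,\infty]$ is the infimum of these numbers.

Summing (2) over all extensions of a context shows that $\tau^*_{a,b}$ is nonincreasing in $a$ and in $b$. For $s=2$ the mode determines its context, so all thresholds coincide.

**Definition 3.** A *schedule* is an infinite sequence of modes with finite durations $d_i\ge0$ whose sum is infinite. It *represents* the signal obtained by running these modes for these durations. A set $F$ of its positions has *average at least $\tau$*, with constant $C$, if $\sum_{i\in F\cap I}(d_i-\tau)\ge-C$ for every finite interval $I$.

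Throughout, such constants and all $O(1)$ terms may depend on the parameters of a construction, but never on the signal or the interval. A disjoint union of boundedly many sets of average at least $\tau$ again has average at least $\tau$.

**Lemma 1** ([12]; [13, Lemmas 1 and 2]). *Consider a finite directed graph with an initial vertex and no sinks, whose edges carry integer weight vectors. Each vertex belongs to one of two players, who chooses the next edge there. One of the following holds.*

*(i) Player 1 has a finite-memory strategy that keeps all coordinates of the accumulated weight above a fixed constant in every play.*

*(ii) Player 2 has a memoryless strategy against which no play has its accumulated weight bounded below in all coordinates.*

In case (i), every reachable cycle in the product of the graph with the strategy has nonnegative weight, since Player 2 could repeat it. Removing cycles shows that the weights of all *segments* of all plays are bounded below by one constant.

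**Lemma 2.** *(i) If $\tau$ is $(a,b)$-stabilizing, then (3) also holds for every signal represented by a proper schedule that satisfies (2).*

*(ii) Let $c>0$. Suppose that, for each $N_0$, every signal in $\Sigma_{0,0}(1,N_0)$ with infinitely many switches is represented by a proper schedule in which each $(a,b)$-context has average at least $c$. Then $c\,\tau^*_{0,0}\le\tau^*_{a,b}$.*

*Proof.* (i) Add $\eta>0$ to every duration. The resulting signals lie in $\Sigma_{a,b}(\tau,N_0)$. As $\eta\to0$, they converge in measure on bounded intervals to the represented signal. Their solutions from a given initial state stay in a fixed ball, on which the $f_p$ are bounded and Lipschitz. By Gronwall's inequality these solutions converge to the solution for the represented signal, and (3) passes to the limit.

(ii) Let $\tau$ be $(a,b)$-stabilizing. Scale all durations by $\tau/c$ and apply (i). This gives a common estimate (3) for the signals in $\Sigma_{0,0}(\tau/c,N_0)$ with infinitely many switches. On any bounded interval, every other signal of this class agrees with one of these: end its last visit sufficiently late and continue with visits of duration $\tau/c$. ∎

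## III. MAIN RESULTS

The first subsection proves a bound that is sharp for a single neighbouring mode. The second proves stronger bounds for long sequences. The third constructs linear systems that match them, and treats discrete time.

### A. Comparison of the Preceding and Subsequence Thresholds

The following lemma is stated for vectors of durations because it will also be applied to letters that stand for whole words.

**Lemma 3.** *Let $\mathcal A$ be a finite alphabet, $\ell=a+b+1\ge2$ and $0<\tau'<\tau/\ell$. Consider an infinite sequence over $\mathcal A$ in which each occurrence of a letter $p$ carries a vector of nonnegative durations, of dimension depending only on $p$. Suppose that the occurrences of each letter have average at least $\tau$ in each coordinate, with constant $C$.*

*Then letters carrying zero vectors can be inserted so that each $(a,b)$-context has average at least $\tau'$ in each coordinate. The new constant depends only on $\mathcal A,a,b,\tau,\tau',C$. If the sequence is proper, the new sequence can be chosen proper.*

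*Proof.* Choose an integer $n$ and a rational $K>\ell$ with $(\tau-C/n)/K\ge\tau'$. Divide the successive occurrences of each letter into *batches* of $n$. The *centre* of a word of length $\ell$ is its $(a+1)$th letter. In the proper case, only proper words are used below.

*Step 1: a game.* In each step Player 2 names an input letter $p$, different from the previous one in the proper case. If this occurrence starts a batch, Player 1 chooses a word for the whole batch. It is either a word $w$ of length $\ell$ with centre $p$, or the one-letter word $p$, called the *plain* choice.

The word chosen for the batch is appended to the output. Its centre carries the input durations, and its other letters carry zero. In the proper case, its first letter is identified with the last output letter if the two are equal. Two input letters are never identified, because consecutive input letters differ. Thus the output arises from the input by insertions, and an input letter for which $w$ is used has context $w$.

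A position of the game records the last input letter, the last $\ell-1$ output letters, and the count modulo $n$ and current choice for each letter. For every word $w$ of length $\ell$, give a step the weight
$$K\cdot\mathbf 1[\text{the step uses }w]-\#\{\text{occurrences of }w\text{ completed by the step}\}.$$
Lemma 1 applies after clearing denominators.

Suppose that case (i) holds, and let Player 1 follow that strategy. Take an interval $I$ of output positions, and suppose that $w$ is used for $y$ of the input letters in $I$. At most $Ky+O(1)$ letters in $I$ have context $w$. At most two batches of the centre letter are cut by the ends of $I$, so these letters have total duration at least $(\tau-C/n)(y-2n)$ in every coordinate. This is the assertion. It remains to exclude case (ii).

*Step 2: circulations.* Fix a memoryless strategy of Player 2. Consider the graph of reachable positions, with one edge for each possible step. Each vertex determines the next input letter. Call it a *decision vertex* if that letter starts a batch. Every other vertex has one outgoing edge.

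Call a nonempty edge set $E$ *closed* if it contains every edge leaving the head of an edge of $E$, except possibly decision edges that choose a word of length $\ell$ which no edge of $E$ completes. The set of all edges is closed. Let $E$ be a minimal closed set, and let $X$ be the nonempty polytope of nonnegative circulations on $E$ of total mass one.

For $x\in X$, define the following expected counts per step:

- $\phi_p$: input letters $p$;
- $\psi_p$: letters $p$ added to the output;
- $y_w$: uses of $w$;
- $z_w$: completed occurrences of $w$.

A circulation is a nonnegative combination of cycles, and repeating a cycle gives periodic output. Hence, for every letter $r$ and every $1\le j\le\ell$,
$$\sum_{w:\ \text{the }j\text{th letter of }w\text{ is }r}z_w=\psi_r.\tag{4}$$
Also, since each batch has $n$ members, the decisions for $p$ have total flow $\phi_p/n$, and those choosing $w$ have total flow $y_w/n$.

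*Step 3: a fixed point.* Put $m_p=\max\{\phi_p,\psi_p/\ell\}$. Let $G(x)$ be the set of $x'\in X$ such that
$$K\,m_p(x)\,x'(v,w)=z_w(x)\,x'(v)\tag{5}$$
for every decision vertex $v$, with input letter $p$, and every $w$ with centre $p$. Here $x'(v)$ is the outflow of $v$, and $x'(v,w)$ is the flow on its edge choosing $w$.

The map $G$ has convex values and a closed graph. To see that $G(x)$ is nonempty, let Player 1 choose $w$ with probability $z_w/(Km_p)$, read as zero if $m_p=0$, and make the plain choice otherwise. By (4), the plain choice has probability at least $1-\ell/K>0$. Since $E$ is closed, this defines a Markov chain on the heads of the edges of $E$ that uses only edges of $E$. A stationary edge distribution of this chain lies in $G(x)$.

Kakutani's theorem now gives $x\in G(x)$. Summing (5) over $v$ yields $Km_py_w=\phi_pz_w$, so $y_w\le z_w/K$. Every output letter is an input letter or an off-centre letter of a chosen word. Therefore (4) gives
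$$\psi_r\le\phi_r+\frac{\ell-1}{K}\,\psi_r\le\phi_r+\Big(1-\frac1\ell\Big)\psi_r .$$
It follows that $m_r=\phi_r$ for all $r$, and so
$$Ky_w=z_w\quad\text{for all }w.\tag{6}$$
If the centre $p$ has $\phi_p=0$, both sides vanish.

*Step 4: a closed walk.* The support of a circulation is a vertex-disjoint union of strongly connected graphs. Take one such component of the support of $x$. By (5), at each of its decision vertices the plain choice has positive flow, and so does every available $w$ with $z_w>0$. The component is therefore closed, and it equals $E$ by minimality.

Flow conservation and (6) are homogeneous rational linear equations with a solution that is positive on $E$. They thus have a positive integer solution. Euler's theorem gives a reachable closed walk of weight zero. Player 1 can repeat it forever, which excludes case (ii). ∎

**Theorem 1** (Continuous-time Situation). *For every system (1) and all $a,b\ge0$,*
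$$\tau^*_{a,b}\le\tau^*_{0,0}\le(a+b+1)\,\tau^*_{a,b}.$$
*In particular, $\tfrac12\tau^*_{1,0}\le\tau^*_{0,1}\le2\tau^*_{1,0}$.*

*Proof.* The first inequality is monotonicity. For $a+b\ge1$, apply Lemma 3 to the sequence of visits. Lemma 2(ii) then applies with every $c<1/(a+b+1)$. ∎

**Remark 2.** Unequal averages can be compared too. Suppose that (3) holds, for each chatter bound, under SBASDT with values $\tau_{p|q}>0$, and put $\theta_p=\max_q\tau_{p|q}$. Then it holds under MDADT, and hence under SBAPDT, whenever all averages required of mode $p$ exceed $2\theta_p$. Indeed, divide the durations of mode $p$ by $\theta_p$, apply Lemma 3, multiply back, and argue as in Lemma 2. The roles of SBASDT and SBAPDT can be exchanged.

### B. Thresholds for Long Switching Sequences

For long contexts the factor in Theorem 1 can be greatly improved. The method is to rewrite a signal in blocks so long that a context meets at most three of them.

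**Definition 4.** A *block* is a labelled finite word over $\mathcal S$, some of whose positions are called *marks*. A *change* in a block is a pair of adjacent unequal letters.

**Lemma 4.** *Let $k,m\ge1$ be integers and $\delta>0$. Suppose that for each $N_0$ there is a finite set of blocks, each with at least $k$ changes and at most $m$ marks, with the following property. Every signal in $\Sigma_{0,0}(1,N_0)$ with infinitely many switches is represented by a concatenation of these blocks in which*

*(a) the occurrences of each unmarked position of each block have average at least $\delta/m$;*

*(b) for each mode, all marks of that mode together have average at least $2\delta$.*

*Then $\tau^*_{0,0}\le(9m/\delta)\,\tau^*_{k,k}$.*

*Proof.* We first give each individual mark enough time. By (b), there is an integer $C_1\ge0$ such that $\sum(\lfloor d/\delta\rfloor-1)\ge-C_1$ over any run of consecutive marks of one mode. For a mark of duration $d$, put $u=\min\{\lfloor d/\delta\rfloor,C_1+1\}$. Over any such run,
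$$\sum(u-1)\ge-C_1.\tag{7}$$
Indeed, $r$ truncated terms contribute $rC_1$, and they separate $r+1$ stretches that each contribute at least $-C_1$.

The *kind* of a block occurrence is its label together with the values $u$ of its marks. There are finitely many kinds. In the $r$th occurrence of each kind, *open* the mark whose number $j\in\{1,\dots,m\}$ is congruent to $r$ modulo $m$, if there is one.

Keep a queue for each mode. When mark $j$ of block $B$ is opened, add the request $(B,j)$ to the queue of its mode. Then serve $u$ requests from that queue, or all of them if there are fewer. Replace this occurrence of $B$ by the following blocks:

- a copy of $B$ carrying the durations before the opened mark;
- for each served request $(B',j')$, a copy of $B'$ carrying $\delta$ at mark $j'$;
- a copy of $B$ carrying the rest of the opened mark's duration and the later durations.

All other durations in these copies are zero. The represented signal is unchanged, and each occurrence is replaced by at most $C_1+3$ blocks.

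In any interval, each mark of each kind is opened in a fraction $1/m$ of its occurrences, up to an error of one. By (7), $\sum(u-1)\ge-O(1)$ over consecutive *opened* marks of one mode. A queue length evolves by $Q\mapsto\max\{Q+1-u,0\}$, so the queues are bounded.

Consider an interval containing $N$ original occurrences of $B$. For each mark $j$ of $B$, the request $(B,j)$ is made, and hence served, $N/m+O(1)$ times. After the replacement, $B$ occurs at most $3N+O(1)$ times, and each of its positions has total duration at least $\delta N/m-O(1)$. Every position of every block now has average at least $\delta/(3m)$.

Apply Lemma 3 to the sequence of blocks, with $a=b=1$ and any $c<\delta/(9m)$. For each triple $B^-,B,B^+$, every position of $B$, taken over the occurrences of $B$ between $B^-$ and $B^+$, then has average at least $c$.

Finally, merge each maximal run of equal modes into one letter, adding the durations. Each block contains $k$ changes. Hence the triple and the position determine whether a letter begins a run, and they determine the $(k,k)$-context of that run. Apart from the first block, the initial letters of the runs with a given context therefore form a union of sets of average at least $c$. A run lasts at least as long as its initial letter, so Lemma 2(ii) applies. ∎

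**Theorem 2** (Continuous-time Situation). *For every system (1), every $k\ge1$ and all $a,b\le k$,*
$$\tau^*_{0,0}\le\min\{4000\sqrt k,\ 180\,s\}\;\tau^*_{a,b}.$$

*Proof.* It suffices to take $a=b=k$. We give two constructions for Lemma 4. Let $\sigma\in\Sigma_{0,0}(1,N_0)$ have infinitely many switches.

*1) The bound $4000\sqrt k$.* Put $h=\lceil\sqrt{k/33}\rceil$ and $m=17h$. Let $n\ge6sN_0$ be a multiple of $2h$, and cut $\sigma$ into *epochs* of $4n$ visits.

No mode has more than half of the visits of an epoch. So, for each epoch, the modes can be coloured red and blue with each colour having at least a third of the visits. To see this, colour red one mode with share at least $1/3$ if there is one. Otherwise add red modes until their share first reaches $1/3$.

A visit of duration $d$ can spare $\lfloor2d\rfloor$ *units* of duration $1/4$ and still keep $d/2$. A colour with $v\ge4n/3$ visits has total duration at least $v-sN_0$. It can therefore spare at least $v-2sN_0\ge n$ units. Select $n$ units of each colour.

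Form the *red list* by replacing each visit of the epoch by a mark carrying its remaining duration, followed by its selected red units, if any. Form the *blue list* in the same way, using the blue units. Each list represents the whole epoch.

Merge the two lists, preserving both orders, into a sequence $Z$ of $9n$ *cells*. Each of the $8n$ marks is a cell. The $i$th red unit and the $i$th blue unit together form one cell, called a *pair*. We regard $Z$ as recording only modes and cell types, so it has finitely many possible values. Spell a mark as its mode. Spell a pair with red mode $p$ and blue mode $q$ as the unmarked word $(pq)^m$.

The *red timing* of $Z$ gives the marks of the red list their durations, spreads each red unit equally over its $m$ letters, and gives all other letters zero. The *blue timing* is analogous. Both represent the epoch. Among the epochs having the same $Z$, use the two timings alternately.

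Cut $Z$ into consecutive pieces of $h$ cells. Sort the pieces by decreasing number of pairs, and deal them cyclically into $n/(2h)$ groups of 18. The groups contain $2h$ pairs on average, and their totals differ by at most $h$. Each group thus has at least $h$ pairs and at most $17h=m$ marks.

The concatenation of the pieces of a group is a block, labelled by $Z$ and the group. It has at least $h(2m-1)\ge33h^2\ge k$ changes. Replace each piece of $Z$ by the block of its group, with zero durations outside that piece.

Each block of $Z$ now occurs 18 times in each epoch with this $Z$. In every second such epoch, each unmarked position receives $1/(4m)$. Each visit of duration $d$ produces 36 marks of its mode, one of which has duration at least $d/2$. Hence (a) and (b) hold with $\delta=1/144$, and Lemma 4 gives the factor $22032h$. This is at most $4000\sqrt k$ for $k>10^6$. For $k\le10^6$, Theorem 1 gives the factor $2k+1\le4000\sqrt k$.

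*2) The bound $180s$.* Use $2s$ symbols: an unmarked symbol $p$ and a marked symbol $\hat p$ for each mode. Fix real offsets $\omega_c$ for these symbols, with pairwise irrational differences. Put $R=8N_0$. On the circle $\mathbb R/\mathbb Z$, there are finitely many points $\omega_{\hat p}+j/r$ with $j\in\mathbb Z$ and $1\le r\le R$. Choose $\Lambda\ge2$ so that each arc $[i/\Lambda,(i+1)/\Lambda)$ contains at most one of them. Cut $\sigma$ into epochs of $n=2sk\Lambda R$ visits.

If mode $p$ has at most $R$ visits in an epoch, write all of them as $\hat p$. Otherwise call it *frequent* in this epoch. In that case split each of its $R$ longest visits into equal halves $\hat p,p$, and write its other visits as $p$. The visits of a frequent mode have mean duration at least $7/8$, so both its symbols have mean duration at least $7/16$.

The sum of $d-1/4$ over the symbols $\hat p$ is thus at least $3R/16\ge N_0$ in each epoch where $p$ is frequent. Over any run of consecutive other epochs it is at least $-N_0$. Consequently, the symbols $\hat p$ have average at least $1/4$.

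Let symbol $c$ occur $n_c$ times in an epoch. If $n_c>0$, place it at the $n_c$ points $\omega_c+j/n_c$ of the circle. Read each of the $\Lambda$ arcs as a block, labelled by the arc and the numbers $n_c$. Each block has at most one mark. The two most visited modes each have at least $n/(2s)=k\Lambda R$ visits. Both therefore appear in each of $k$ equal subarcs of any arc, so each block has at least $k$ changes.

Represent the epoch by $2s+1$ turns of the circle, that is, by the lifted points in $[0,2s+1)$. Durations are assigned by systematic sampling. If the symbols of the epoch are $c_1,c_2,\dots$, choose $\theta\in[0,1)$ and put
$$x_0=\theta,\qquad x_i=x_{i-1}+1/n_{c_i}.$$
The increments sum to at most $2s$. The interval $[x_{i-1},x_i)$ contains exactly one point of symbol $c_i$, which receives the $i$th duration. All other points receive zero.

To choose $\theta$, cap the durations at $n$ and round them down to multiples of $1/4$. The rounded durations of each unmarked symbol still have mean at least $1/8$. Among epochs with the same symbols and rounded durations, let $\theta$ cycle through $0,1/Q,\dots,(Q-1)/Q$, where $Q=n!$.

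During one cycle, each point of symbol $c_i$ on the circle is selected for index $i$ exactly $Q/n_{c_i}$ times. An unmarked point therefore receives at least $Q/8$ over $Q(2s+1)$ occurrences. Each marked symbol of the epoch accounts for $2s+1$ marks. Thus (a) and (b) hold with $m=1$ and $\delta=1/(8(2s+1))$. Lemma 4 gives the factor $72(2s+1)\le180s$. ∎

### C. Linear Switched Systems and Sharpness of the Bounds

We now construct linear systems that grow only when the switching signal nearly follows a prescribed pattern.

**Definition 5.** Let $\bar\sigma$ be a nonconstant signal of period $T$, let $\varepsilon>0$, and let $H=LT$ for an integer $L\ge1$. A time interval $J$ of length $H$ is *faithful* for $\sigma$ if, on $J$, the signal $\sigma$ differs from some time shift of $\bar\sigma$ on a set of measure less than $\varepsilon$.

**Lemma 5.** *Fix $k\ge1$ and $\tau>0$. Give each visit of each signal a weight $\nu_i\in[0,\bar\nu]$ that, for $i\ge k$, is a fixed function of its $(k,0)$-context. Suppose that*
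$$D(J):=\tau\sum_{i:\,t_i\in J}\nu_i-\sum_i\nu_i\,\big|[t_i,t_{i+1})\cap J\big|\ \ge1\tag{8}$$
*for every signal and every faithful $J$. Then there are Hurwitz Metzler matrices $A_p$ such that $\tau$ is $(k,0)$-stabilizing for $\dot x=A_\sigma x$, while $\bar\sigma$ produces an unbounded solution.*

*Proof.* Put $\gamma=\varepsilon/(4H(1+\bar\nu H))$. For large $n$, define mode $p$ by
$$\dot x_j=\frac nT(x_{j-1}-x_j)+\big(\gamma-\mathbf 1[\bar\sigma(jT/n)\ne p]\big)x_j,\qquad j\in\mathbb Z_n.\tag{9}$$
Let $\Pi$ be a Poisson process of rate $n/T$, and put $\Theta_j(u)=(j+\Pi(u))T/n$. The Feynman–Kac formula gives the transition matrix
$$\Phi(t'+t,t')_{ij}=e^{\gamma t}\,\mathbb E\big[e^{-M}\,\mathbf 1[j+\Pi(t)\equiv i \bmod n]\big],\tag{10}$$
where $M$ is the measure of $\{u\in[0,t]:\sigma(t'+u)\ne\bar\sigma(\Theta_j(u))\}$.

Let $\bar\sigma$ have $q$ switches per period. Suppose that a random variable $\Theta$ has mean $u$ and variance at most $v$. Chebyshev's inequality gives $\Pr[\bar\sigma(\Theta)\ne\bar\sigma(u)]\le\min\{1,v/\zeta^2\}$, where $\zeta$ is the distance from $u$ to the nearest switch. The integral of this bound over one period in $u$ is at most $4q\sqrt v$.

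*Stability.* By (10), the operator $1$-norm grows by at most $e^{\gamma t}$ in time $t$. On an unfaithful interval of length $H$ we have $M\ge\varepsilon-\Delta$, where $\Delta$ is the measure of the set of $u\in[0,H]$ with $\bar\sigma(\Theta_j(u))\ne\bar\sigma(jT/n+u)$. Thus, for large $n$,
$$\mathbb Ee^{-M}\le e^{-\varepsilon}+\mathbb E\Delta\le e^{-\varepsilon}+4qL\sqrt{HT/n}\le e^{-\varepsilon/2}.$$

For $\sigma\in\Sigma_{k,0}(\tau,N_0)$, multiplying (2) by the weights and summing gives $D([0,t))\le C$, with $C$ independent of $\sigma$ and $t$. Also $D(J)\ge-\bar\nu H$ for every interval of length $H$. If $U$ of the first $r$ intervals $[iH,(i+1)H)$ are unfaithful, then (8) gives $r-U-\bar\nu HU\le C$. Taking $r=\lfloor t/H\rfloor$, we obtain
$$\ln\|\Phi(t,0)\|_1\le\gamma t-\varepsilon U/2\le-\gamma t+2\gamma H(C+1).$$
So $\tau$ is $(k,0)$-stabilizing. Constant signals belong to the class, so every $A_p$ is Hurwitz.

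*Instability.* Let $P\ge0$ be the transition matrix of $\bar\sigma$ over one period, and let $r=\lceil\sqrt n\rceil$. By Stirling's formula, the event $\Pi(rT)=nr$ has probability at least $1/(3\sqrt{nr})$. Given this event, $\Pi(u)$ is binomial for $u\le rT$, so $\Theta_0(u)$ has mean $u$ and variance at most $T^2r/(4n)$. The spectral radius satisfies $\rho(P)^r\ge(P^r)_{00}$. Hence (10) and Jensen's inequality give
$$\ln\rho(P)\ge\gamma T-\frac{\ln(3\sqrt{nr})}{r}-2qT\sqrt{r/n},$$
which is positive for large $n$. ∎

**Theorem 3** (Continuous-time Situation). *There are linear systems with $s$ Hurwitz Metzler modes having the following thresholds.*

*(i) For any $s\ge3$, integer $m\ge2$ and $0<\varepsilon<1$: $\ \tau^*_{1,0}\le\frac12+2\varepsilon$ and $\tau^*_{0,1}\ge1-\frac1m$.*

*(ii) For any odd $g\ge3$ and $s\ge2g$: $\ \tau^*_{k,0}\le2/g$ for all $k\ge4g^2$, whereas $\tau^*_{0,b}\ge\frac14$ for all $b$.*

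*Proof.* Let $W_j$ be the two-letter word with modes $2j-1,2j$.

In (i), one period of $\bar\sigma$ is $W_1^m$ followed by mode 3. The word $W_1^m$ is called a *burst*, and the modes form two *groups*, $\{1,2\}$ and $\{3,\dots,s\}$.

In (ii), one period is $W_1^2W_2^2\cdots W_g^2$, and each $W_j^2$ is a burst. The groups are $\{2j-1,2j\}$, with any unused modes added to the first group. Here we take $\varepsilon=1/(10g)$.

In both cases the first visit of each burst lasts $\varepsilon$, and every other visit lasts 1.

*Facts about faithful intervals.* Let $J$ be faithful for $\sigma$, with corresponding shift $\tilde\sigma$ of $\bar\sigma$. An *agreement* is a time $t\in J$ with $\sigma(t)=\tilde\sigma(t)$. Every visit of $\tilde\sigma$ contained in $J$ contains an agreement. Hence the agreements within one visit of $\sigma$ all lie in one visit of $\tilde\sigma$. In particular, each visit of $\sigma$ spends less than 2 time units in $J$.

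Call a visit of $\sigma$ *long* if it contains an agreement that lies in a unit-duration visit of $\tilde\sigma$, after the first $T$ time units of $J$. Long visits start in $J$. If there are $e$ bursts per period, any set $F$ of visits of $\sigma$ spends time at most
$$\#\{\text{long visits in }F\}+\varepsilon eL+T+1\tag{11}$$
in $J$.

We also use the following fact, called $(*)$. If the defining agreement $t$ of a long visit lies in a burst, then an earlier visit of $\sigma$, of the same group, contains a time $t'<t$ in that burst. Indeed, the short first visit of the burst lies in $J$, so it contains an agreement.

*Proof of (i).* Call a visit an *entry* if its predecessor is in the other group. Give entries weight 1 and all other visits weight 0. Let $N$ entries start in a faithful interval $J$. Both groups are visited during each of its $L$ periods, so $N\ge L$.

Entries alternate between the groups. If an entry into $\{1,2\}$ is long, then by $(*)$ the preceding entry lies wholly inside a burst, and so is not long. Hence at most $N/2+1$ entries are long. With $\tau=\frac12+2\varepsilon$, (11) gives
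$$D(J)\ge2\varepsilon N-\varepsilon L-T-2\ge\varepsilon L-T-2.$$
Lemma 5 applies for large $L$, giving $\tau^*_{1,0}\le\frac12+2\varepsilon$.

In $\bar\sigma$, mode 1 is always followed by mode 2. Every $(0,1)$-context therefore has average at least $1-1/m$. Since $\bar\sigma$ is destabilizing, $\tau^*_{0,1}\ge1-1/m$.

*Proof of (ii), looking back.* It suffices to take $k=4g^2$. For each residue modulo $k$, cut the visits of $\sigma$ into *chunks* beginning at the indices with that residue. Cut each chunk, from the left, into *rounds*. A round ends as soon as it contains all $g$ groups, in which case it is *complete*, or when the chunk ends. A visit is *new* if it is the first of its group in its round.

Let $\nu_i$ be the mean, over the $k$ residues, of $g/k+\mathbf 1[\text{visit }i\text{ is new}]$. For $i\ge k$ this depends only on the $(k,0)$-context. Since $D$ is linear in the weights, it suffices to bound it for each residue separately.

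Let $N$ visits start in a faithful interval $J$, and let $A$ rounds meet $J$. We need three estimates.

- At most $N/k+2$ chunks meet $J$, and each has at most one incomplete round. Discarding also the first and last rounds, we find that at least $g(A-N/k-4)$ new visits start in $J$.
- Each round has at most one long new visit. For such a visit, the time $t'$ in $(*)$ precedes the round, so the round starts inside the burst. The group of the visit is thus the group of $\tilde\sigma$ at the start of the round.
- $A\ge L$. During the first $T-2$ time units of each of the $L$ periods of $J$, the signal $\sigma$ visits every group. So some round ends with a visit meeting that subinterval. No visit meets two of these subintervals.

With $\tau=2/g$ and $T=g(3+\varepsilon)$, these estimates and (11) give
$$\begin{aligned}D(J)&\ge2\Big(A-\frac Nk-4\Big)-(A+\varepsilon gL+T+1)+\frac gk(\tau N-LT)\\&=A-\frac L{10}-\frac{(3+\varepsilon)L}{4}-T-9\ \ge\ \frac L{10}-T-9.\end{aligned}$$
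Lemma 5 applies for large $L$, giving $\tau^*_{k,0}\le2/g$.

*Proof of (ii), looking ahead.* Fix $b\ge1$. Let $(\xi_t)$ be a periodic binary de Bruijn sequence of order $b+2$, starting with 1. Each binary word of length $b+2$ occurs exactly once per period. Let $j_t\in\{1,\dots,g\}$ be the number of ones up to index $t$, modulo $g$.

For $\xi_t=1$ write the token $W_{j_t}^2$ with durations $(\varepsilon,1,1,1)$. For $\xi_t=0$ write the token $W_{j_t}$ with zero durations. This is a proper periodic schedule representing $\bar\sigma$. One period of $(\xi_t)$ has $2^{b+1}$ ones, a number coprime to $g$. So, over $g$ periods, each value of $(j_t,\xi_t,\dots,\xi_{t+b+1})$ occurs exactly once.

Fix a $(0,b)$-context $w$ whose first letter belongs to $W_j$. When this letter lies in the last copy of $W_j$ in a token, its context is determined by the next $b$ bits. Let $Y$ be the set of bit strings giving $w$. Over $g$ periods, $w$ occurs $2|Y|$ times in the last halves of 1-tokens, each time with duration 1. It also occurs $2|Y|$ times in 0-tokens.

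The first half of a 1-token followed by bits $u$ has the same contexts as a last half followed by $0u$. At most $2|Y|$ strings $u$ of length $b$ therefore give $w$ there, and each occurs twice. In total, $w$ occurs at most $8|Y|$ times, with total duration at least $2|Y|$. Its average is at least $1/4$. Since $\bar\sigma$ is destabilizing, Lemma 2(i) gives $\tau^*_{0,b}\ge1/4$. The case $b=0$ follows by monotonicity. ∎

**Corollary 1.** *For $s\ge3$ and $k\ge1$, let $R(s,k)$ be the supremum of $\tau^*_{0,k}/\tau^*_{k,0}$ over systems (1) of any dimension with $s$ modes and $0<\tau^*_{0,0}<\infty$. Then*
$$R(s,1)=2,\qquad \tfrac1{20}\min\{s,\sqrt k\}\le R(s,k)\le4000\min\{s,\sqrt k\}.$$
*The same statements hold for the inverse ratio, for $\tau^*_{0,0}/\tau^*_{k,0}$ and for $\tau^*_{0,0}/\tau^*_{0,k}$. They remain true if only linear systems with Hurwitz Metzler modes are allowed.*

*Proof.* The upper bounds follow from Theorems 1 and 2. By Theorem 1, all thresholds of the systems in Theorem 3 are positive and finite. Part (i) gives $R(s,1)\ge2$.

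Transposing all modes exchanges $\tau^*_{a,b}$ and $\tau^*_{b,a}$. Indeed, transposition reverses a product of matrix exponentials. Reversing a finite piece of a signal exchanges $a$ and $b$ in (2), at a cost of at most one in $N_0$. (See [11] for the analogous duality of Lyapunov conditions.) In particular $R(s,k)\ge1$, which suffices when $\kappa=\min\{s,\sqrt k\}<20$.

For $\kappa\ge20$, use part (ii) with the largest odd $g\le\kappa/2$. The ratio is at least $g/8\ge\kappa/16-1/4\ge\kappa/20$. The other ratios follow by monotonicity and transposition. ∎

**Remark 3.** The SBASDT Lyapunov conditions of [4] cannot detect the gain in Theorem 3(i). With $\mu_p=\max_q\mu_{p|q}$, they imply the MDADT conditions of [3]. Hence $\max_{p\ne q}\ln\mu_{p|q}/\lambda_p\ge\tau^*_{0,0}$ for every admissible choice of Lyapunov functions. These conditions are therefore not necessary for stability under SBASDT, even for positive linear systems.

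In discrete time, Definitions 1 and 2 apply with integer durations. Visits of vanishing duration are no longer available, and the comparison fails.

**Theorem 4** (Discrete-time Situation). *For every integer $L\ge1$, there is a system $x(t+1)=A_{\sigma(t)}x(t)$ with three nonnegative nilpotent modes such that $\tau^*_{1,0}=1$ and $\tau^*_{0,1}\ge L$.*

*Proof.* Let $\bar\sigma$ repeat the modes $1,2,1,2,3$ with durations $1,L,2L-1,L,L$. On basis vectors $e_j$, $j\in\mathbb Z_{5L}$, put $A_pe_j=2e_{j+1}$ if $\bar\sigma(j)=p$, and $A_pe_j=0$ otherwise. The signal $\bar\sigma$ is destabilizing. Its $(0,1)$-contexts have average $L$ and all its durations are at least 1. So $\tau^*_{0,1}\ge L$ and $\tau^*_{1,0}\ge1$.

A product of length $t$ is nonzero only if $\sigma$ follows a shift of $\bar\sigma$ for $t$ steps. In that case at least $t/(5L)-2$ successive visits with $(1,0)$-context $31$ have duration 1. For $\tau>1$, inequality (2) bounds $t$ in terms of $\tau$, $N_0$ and $L$. All solutions then vanish after a bounded time, so $\tau$ is $(1,0)$-stabilizing. ∎

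## IV. NUMERICAL EXAMPLE

Take Theorem 3(i) with $s=3$, $m=100$ and $\varepsilon=0.001$. The modes are given by (9), in a sufficiently large dimension. One period of the destabilizing signal $\bar\sigma$ is $(12)^{100}3$, and only its first visit is short.

Table I lists the average durations for each transition. Its last column refers to the schedule obtained by inserting a zero-duration visit to mode 3 before the second visit to mode 1 in each period.

**TABLE I. Average durations for the destabilizing signal**

| Transition | Before the switch (SBAPDT) | After the switch (SBASDT) | After the switch, with insertion |
|---|---|---|---|
| $1\to2$ | 0.99001 | 1 | 1 |
| $2\to1$ | 1 | 1 | 1 |
| $2\to3$ | 1 | 1 | 0.5 |
| $3\to1$ | 1 | 0.001 | 0.5005 |

SBAPDT averages the short visit with 99 long ones. SBASDT isolates it, and so excludes $\bar\sigma$ as soon as $\tau>0.001$. However, the insertion gives the same trajectory with all subsequence averages at least $0.5$. Lemma 2 and Theorems 1 and 3 now yield
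$$0.5\le\tau^*_{1,0}\le0.502,\qquad 0.99\le\tau^*_{0,1}\le\tau^*_{0,0}\le1.004 .$$
For the transposed modes, the SBASDT and SBAPDT thresholds are exchanged.

## V. CONCLUSION

This note has compared the exact thresholds of the two sequence-based average dwell time conditions, with a common average, unrestricted transitions and no minimum dwell time. For locally Lipschitz continuous-time systems they differ by a factor of at most 2, and this is sharp for three or more modes. With $k$ neighbouring modes, the worst-case ratio has order $\min\{s,\sqrt k\}$. In discrete time it is unbounded.

The constants for long sequences and the dimensions of the examples have not been optimized. The sharp constants, and the ratios under a restricted transition graph, are not determined here.
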